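\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\net}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Separating Sampling from Optimization on Hyperbolic Polytopes:\\ A Threshold near $d+\sqrt d$ Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Talwar showed that sampling can be NP-hard when optimization is easy, using non-convex functions with exponentially many hidden minimizers. We show that the separation already occurs for the uniform distribution on the convex hull of a list of points in hyperbolic space. In Euclidean terms, the potential is one fixed concave function, and it has a single local minimizer on the polytope.

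We then determine how close to a simplex such an example can be. In dimension $d$, sampling and approximating the volume are NP-hard with $d+d^{1/2+\eps}$ vertices, and take polynomial time with $d+O(\sqrt{d\log d})$ vertices. For $d+1+k$ vertices we solve both problems in time $\exp(\widetilde O(\min\{k,d\}/\sqrt d))$, up to polynomial factors. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}
Let $P$ be the convex hull of $N$ given points in the open unit ball of $\R^d$, and let
\[
f(x)=\tfrac12\ln(1-\|x\|^2).
\]
We compare the following tasks.
\begin{description}
\item[Optimize($P$):] Find a minimizer of $f$ on $P$.
\item[Sample($P,\eta$):] Output a point whose law is within statistical distance $\eta$ of the density proportional to $\exp(-(d+1)f)$ on $P$.
\end{description}
Both have a geometric meaning. The unit ball is the Klein model of hyperbolic space, $P$ is the hyperbolic convex hull of the points, and $\exp(-(d+1)f)$ is the hyperbolic volume element. The first task asks for the point of $P$ farthest from the origin, and is solved by scanning the list. The second asks for a uniformly random point of a convex hyperbolic polytope.

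Following work of Ma et al.~\cite{Ma}, Talwar~\cite{Talwar} proved that sampling and optimization are computationally incomparable. To make sampling the harder problem, he encodes the cycles of a graph as wells of a function, and plants one optimal well where it can be found. He explains the resulting gap by the fact that an optimizer may stop at one minimum, while a sampler must account for the others. {\em Does the gap survive when there are no other minima, and the problem is geometrically convex?}

For polytopes in Euclidean space, uniform sampling and volume approximation take polynomial time~\cite{DFK}. The same holds on the sphere, where the problems reduce to a Gaussian restricted to a convex cone~\cite{AK}. We show that in the third geometry of constant curvature both problems are NP-hard. Our polytopes lie in a ball of radius one and come with complete lists of vertices and facet inequalities. The function $f$ has exactly one local minimizer on each of them. The hardness comes from the competition between $f$ and the volume of the slices of $P$.

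A $d$-dimensional polytope has at least $d+1$ vertices, so we write $N=d+1+k$. {\em How many extra vertices does a separation need?} We show that the answer is $\sqrt d$, up to lower-order factors. In our construction, each group of $\Theta(\sqrt d)$ extra vertices acts as one spin of a low-temperature Ising model. This gives NP-hardness for $k=d^{1/2+\eps}$.

Our second result shows that no construction can do substantially better. Every hyperbolic polytope, of any diameter, can be sampled in time
\[
\exp\Big(O\big(\min\{k,d\}\sqrt{(\log N)/d}\,\big)\Big)
\]
times a polynomial, and its volume can be approximated in the same time. This is polynomial for $k=O(\sqrt{d\log d})$, and is $\exp(\widetilde O(\sqrt d))$ for any polynomial number of vertices. Under the randomized Exponential Time Hypothesis, our examples match the exponent up to logarithmic factors. The algorithm rests on a concentration inequality for arbitrary hyperbolic simplices: seen from a random point of the simplex, the vectors to the vertices nearly cancel.

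Section~\ref{sec:prelim} fixes notation and states the results we use. Section~\ref{sec:hard} gives the separation, and Section~\ref{sec:threshold} gives the matching algorithm. Section~\ref{sec:related} discusses earlier work. Two short computations are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d\ge2$ and $n=d+1$. The input is a list of rational points $v_1,\dots,v_N$ in the open unit ball, of total bit length $b$, whose convex hull $P$ is $d$-dimensional. We put $k=N-n$. We write $\Leb$ for Lebesgue measure, and $\dist$ and $\vol$ for hyperbolic distance and volume:
\[
\cosh\dist(x,y)=\frac{1-\ip xy}{\sqrt{(1-\|x\|^2)(1-\|y\|^2)}},
\qquad
\vol(P)=\int_P(1-\|x\|^2)^{-n/2}\,dx .
\]
The diameter of $P$ is $O(b)$. At a point $x$, hyperbolic length is between $1$ and $(1-\|x\|^2)^{-1}$ times Euclidean length. An {\em $\eta$-sampler} is an algorithm for Sample($P,\eta$).

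Any point $p$ can be moved to the origin by an isometry. We call the resulting coordinates the {\em chart at $p$}. In every chart, geodesics are straight and $P$ is the Euclidean hull of the images of the $v_i$. Lebesgue measure in the chart at $p$ is $(\cosh\dist(p,\cdot))^{-n}\,d\vol$.

Let $u_i(x)$ be the position of $v_i$ in the chart at $x$, regarded as a tangent vector at $x$. It points towards $v_i$ and has length $\tanh\dist(x,v_i)<1$. Norms and inner products of tangent vectors are always hyperbolic. To compute with $u_i$, lift $x$ to $X=(1,x)/\sqrt{1-\|x\|^2}$, lift $v_i$ to $V_i$ in the same way, and let $[X,Y]=X_0Y_0-\sum_{j\ge1}X_jY_j$. The metric on the hyperboloid $[X,X]=1$ is $-[\cdot,\cdot]$, and $[X,V_i]=\cosh\dist(x,v_i)$. Then
\begin{equation}\label{eq:u}
u_i=\frac{V_i}{[X,V_i]}-X,\qquad
\nabla\ln[X,V_i]=-u_i,\qquad
\nabla_\xi u_i=-\xi+\ip{\xi}{u_i}u_i .
\end{equation}
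The last identity follows by differentiating the first and projecting to the tangent space.

We use two known results.

\begin{theorem}[Euclidean Polytopes~\cite{DFK,KLS}]\label{thm:dfk}
Given a full-dimensional polytope in $\R^d$ by a rational vertex list of bit length $b$, one can sample within statistical distance $\eta$ of its normalized Lebesgue measure in time $\poly(b,1/\eta)$. In the same time one can estimate its Lebesgue volume within a factor $1\pm\eta$, with probability $1-\eta$.
\end{theorem}

\begin{theorem}[Gap {\sc MaxCut}~\cite{Dinur,PY}]\label{thm:pcp}
There are constants $\Delta$ and $\gamma_0>0$, and a polynomial-time reduction that maps a 3SAT formula with $\ell$ clauses to an integer $c$ and a graph of maximum degree $\Delta$ on $r\le\ell\polylog\ell$ vertices, such that the following hold.
\begin{description}
\item[{\sc Yes} Case:] If the formula is satisfiable, some cut has at least $c$ edges.
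\item[{\sc No} Case:] Otherwise, every cut has at most $c-\gamma_0r$ edges.
\end{description}
\end{theorem}
This is the quasi-linear PCP theorem followed by the standard linear-size reductions. By {\em ETH} we mean the hypothesis that no randomized algorithm decides 3SAT with $\ell$ clauses in time $2^{o(\ell)}$; see~\cite{IPZ}.

We also use {\em Maurey's lemma}~\cite{Pisier}: a convex combination of vectors of norm at most one is within $1/\sqrt q$ of an average of $q$ of them, with repetitions allowed. Indeed, the average of $q$ independent draws has mean squared error at most $1/q$.

Our hardness results are in the Turing model and tolerate rounding of the sampler's output. As in~\cite{Talwar}, we describe sampling algorithms using real arithmetic.

\section{A Separation on Polytopes}\label{sec:hard}
We first restate Theorem~\ref{thm:pcp} in terms of a norm. Let $L$ be the Laplacian of the graph, and put
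\[
B=\frac{I+L}{1+2\Delta},\qquad \|s\|_B=\sqrt{s^\top Bs}.
\]
Then $(1+2\Delta)^{-1}I\preceq B\preceq I$. The maximum of $\|s\|_B$ over $[-1,1]^r$ is attained at a sign vector, where $s^\top Ls$ is four times the size of the corresponding cut. We may assume $0\le c\le\Delta r/2$. Set $a=\sqrt{(1+4c/r)/(1+2\Delta)}$, and fix a positive rational constant
\[
\gamma\le\min\big\{2\gamma_0/(1+2\Delta),\ (1+2\Delta)^{-1/2}\big\}.
\]
Then $\gamma\le a\le1$, and
\begin{equation}\label{eq:gap}
\text{{\sc Yes}: }\max_{s\in\{\pm1\}^r}\|s\|_B\ge a\sqrt r,
\qquad\qquad
\text{{\sc No}: }\max_{s\in[-1,1]^r}\|s\|_B\le(a-\gamma)\sqrt r .
\end{equation}

\begin{theorem}[Hard Polytopes]\label{thm:hard}
There is a constant $K$ with the following property. Given an instance from Theorem~\ref{thm:pcp} with $r$ sufficiently large, and integers $d,k$ with $Kr\sqrt d\le k\le d$, one can construct in time $\poly(d)$ a number $V>0$ and a rational $d$-dimensional polytope $P$ such that the following hold.
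\begin{description}
\item[Size:] $P$ lies within distance $1$ of the origin. It is given both by at most $d+1+k$ vertices and by at most $d+1+r$ inequalities.
\item[Easy Optimization:] $f$ has exactly one local minimizer on $P$, and it is a listed vertex.
\item[Volume is hard:] $\vol(P)\ge e^rV$ in the {\sc Yes} case, and $\vol(P)\le V$ in the {\sc No} case.
\item[Sampling is hard:] There is a polynomial-time test that accepts no point in the {\sc No} case. In the {\sc Yes} case it accepts all but an $e^{-r}$ fraction of $P$ by hyperbolic volume, even if each point is first perturbed by at most $1/d$.
\end{description}
\end{theorem}

\begin{proof}
The polytope is the join of a simplex and $r$ thin prisms, one for each vertex of the graph. The position along the axis of a prism is the spin. A prism of dimension $m$ receives a share of about $m/n$ of the barycentric weight. Since the hyperbolic density is roughly $\exp(n\|x\|^2/2)$, two spins interact with strength of order $m^2/n$. We therefore take $m$ of order $\sqrt n$.

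\medskip\noindent{\em Construction.}
Let $\rho=\gamma^2/512$, let $K_0\ge1$ be a large constant, and set
\[
K=4K_0,\qquad m=\lceil K_0\sqrt n\rceil,\qquad m_0=n-r(m+1).
\]
Since $r(m+1)\le Kr\sqrt d\le k\le d$, we have $m_0\ge1$. Partition $\{1,\dots,n-r\}$ into blocks $J_1,\dots,J_r$ of size $m$ and a block $J_0$ of size $m_0$. For a probability vector $w\in\R^{n-r}$, put $t_i=\sum_{j\in J_i}w_j$. Define
\[
Q=\{(z,w):\ w\text{ is a probability vector and } |z_i|\le t_i\text{ for }1\le i\le r\}.
\]
This polytope has dimension $r+(n-r-1)=d$ and is defined by $n+r$ inequalities. It is the hull of the points $(\pm e_i,e_j)$ for $i\ge1$, $j\in J_i$, together with $(0,e_j)$ for $j\in J_0$. To see this, write $z_i=s_it_i$ with $s_i\in[-1,1]$, and give $(\pm e_i,e_j)$ the weight $w_j(1\pm s_i)/2$. There are $2rm+m_0=n+r(m-1)\le n+k$ such points.

Compute a rational matrix $A$ with $\|A-\rho B^{1/2}\|\le1/n$. It is invertible for large $r$. Let $w'$ be $w$ with one coordinate of $J_0$ deleted, and let $P$ be the image of $Q$ under the injective affine map
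\[
x=(Az,\ w'/n)\in\R^d .
\]
We have $\|z\|,\|w'\|\le1$. Hence $\|x\|\le2\rho$, and $\|x\|^2$ differs from $\rho^2\|z\|_B^2$ by at most $1/n$. Now use $y\le-\ln(1-y)\le y/(1-y)$ and $(1-4\rho^2)^{-1}\le1+\rho$. The density $W=(1-\|x\|^2)^{-n/2}$ satisfies
\begin{equation}\label{eq:W}
\frac{n\rho^2}{2}\|z\|_B^2-1\ \le\ \ln W\ \le\ (1+\rho)\frac{n\rho^2}{2}\|z\|_B^2+1 .
\end{equation}

\medskip\noindent{\em The law of the spins.}
Let $\E$ denote expectation under normalized Lebesgue measure on $P$, so that $\vol(S)=\Leb(P)\,\E[W\mathbf 1_S]$ for $S\subseteq P$. The substitution $z_i=s_it_i$ has Jacobian $\prod_{i\ge1}t_i$. Thus $s$ is uniform on $[-1,1]^r$ and is independent of
\[
(t_0,t_1,\dots,t_r)\sim\mathrm{Dirichlet}(m_0,m+1,\dots,m+1).
\]
These parameters sum to $n$. Put $t=(t_1,\dots,t_r)$ and $\theta=(m+1)/n$, so that $\E t=\theta\mathbf 1$. Lemma~\ref{lem:dirichlet} in Appendix~\ref{app:dirichlet} gives
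\begin{equation}\label{eq:dir}
\E\exp\big(\tfrac n4\|t-\theta\mathbf 1\|^2\big)\le2^{r/2}.
\end{equation}
The scale of the energy is
\[
\Lambda=n\rho^2\theta^2r/2\ \ge\ \rho^2K_0^2r/2 .
\]

\medskip\noindent{\em Points that do not encode a large cut have small volume.}
Let $\hat s$ be $z/\theta$ with each coordinate clipped to $[-1,1]$, and let
\[
P_0=\{x\in P:\ \|\hat s\|_B\le(a-3\gamma/4)\sqrt r\}.
\]
Since $|z_i|\le t_i$, we have $\|z-\theta\hat s\|\le\|t-\theta\mathbf 1\|$. On $P_0$ it follows that
\[
\|z\|_B^2\le(1+\rho)\theta^2(a-3\gamma/4)^2r+(1+1/\rho)\|t-\theta\mathbf 1\|^2 .
\]
Insert this in \eqref{eq:W}, and note that $(1+\rho)^2\le1+3\rho$ and $\rho(1+\rho)^2/2\le1/4$. By \eqref{eq:dir},
\begin{equation}\label{eq:upper}
\vol(P_0)\le V_0:=\Leb(P)\cdot e\,2^{r/2}\exp\Big(\Lambda\big((a-3\gamma/4)^2+3\rho\big)\Big).
\end{equation}
Here $\Leb(P)=|\det A|\,n^{-(d-r)}(2m)^r/d!$, so we can compute a rational $V\in[V_0,2V_0]$. In the {\sc No} case, \eqref{eq:gap} gives $P_0=P$, and so $\vol(P)\le V$.

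\medskip\noindent{\em A large cut gives large volume.}
In the {\sc Yes} case, take a sign vector $s^\star$ with $\|s^\star\|_B\ge a\sqrt r$. With probability $(\gamma/8)^r$, every $s_i$ is within $\gamma/4$ of $s_i^\star$, and then $\|s\|_B\ge(a-\gamma/4)\sqrt r$. For fixed $s$, the function $\exp(n\rho^2\|z\|_B^2/2)$ is convex in $t$. Jensen's inequality and \eqref{eq:W} give
\begin{equation}\label{eq:lower}
\vol(P)\ge\Leb(P)\cdot e^{-1}(\gamma/8)^r\exp\big(\Lambda(a-\gamma/4)^2\big).
\end{equation}
Since $a\ge\gamma$,
\[
(a-\gamma/4)^2-(a-3\gamma/4)^2-3\rho\ \ge\ \gamma^2/2-3\rho\ \ge\ \gamma^2/4 .
\]
Therefore $\vol(P)/V\ge\exp(\gamma^2\Lambda/4-O(r))$, where the implied constant does not depend on $K_0$. For large enough $K_0$ this is at least $e^r$.

\medskip\noindent{\em The test.}
Given $x$, compute $z$ and $\hat s$, and accept if $\|\hat s\|_B>(a-\gamma)\sqrt r$. As $\hat s$ always lies in the cube, the test never accepts in the {\sc No} case. In the {\sc Yes} case it accepts on $P\setminus P_0$, and $\vol(P_0)\le e^{-r}\vol(P)$. A perturbation of $x$ by $O(1/d)$ changes $\hat s$ by $O(1/(\theta d))=O(d^{-1/2})$, which is less than the margin $\gamma\sqrt r/4$.

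Finally, Appendix~\ref{app:unique} gives a rational isometry after which $P$ lies within distance $1$ of the origin and $f$ has a unique local minimizer on it. An isometry preserves hyperbolic volume, vertices and facets. This one distorts Euclidean distances near $P$ by a constant factor, so the test can undo it first.
\end{proof}

\subsection{Consequences for Running Time}
\begin{corollary}[No Fast Sampling]\label{cor:hard}
Fix $\eta<1$. Consider the problem of $\eta$-sampling, or of approximating $\vol(P)$ within a constant factor, for polytopes with at most $d+1+k$ vertices.
\begin{enumerate}
\item Let $k=\lfloor d^\alpha\rfloor$ for a fixed $\alpha\in(\frac12,1]$. Neither problem has a randomized polynomial-time algorithm unless $NP=RP$. Under ETH, both require time $\exp(d^{\alpha-1/2}/\polylog d)$.
\item Let $k=\lfloor\sqrt d\,(\ln d)^{1+\eps}\rfloor$ for a fixed $\eps>0$. Under ETH, neither problem has a randomized polynomial-time algorithm.
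\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:hard}, either algorithm decides the original formula with a constant number of calls. For the first part, take $d=\Theta(r^{1/(\alpha-1/2)})$. The reduction is polynomial, and the number of clauses is at least $r/\polylog r=d^{\alpha-1/2}/\polylog d$. For the second, take $\ln d=\Theta(r^{1/(1+\eps)})$, so that $\poly(d)=2^{o(\ell)}$.
\end{proof}

\begin{remark}\label{rem:factor}
The proof works for any $m\ge K_0\sqrt n$ with $r(m+1)\le k$. Take $k=d$, $m=\lfloor d/r\rfloor-1$, and $d$ a large power of $r$. Then $\Lambda=\Omega(d/r)$. So for every $\eps>0$ it is NP-hard to approximate the volume of the hull of $2d+1$ points within a factor $\exp(d^{1-\eps})$. These polytopes also have at most $d+1+d^\eps$ facets.
\end{remark}

\section{A Threshold for the Number of Vertices}\label{sec:threshold}
We now show that Theorem~\ref{thm:hard} uses its vertices almost optimally.

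\begin{theorem}[Fast Sampling]\label{thm:alg}
There is a randomized algorithm that, given $N=d+1+k$ points and $\eta\in(0,\frac12)$, has the following properties.
\begin{description}
\item[Sampling:] It $\eta$-samples from the hyperbolic uniform distribution on their hull $P$.
\item[Volume:] With probability at least $3/4$, it estimates $\vol(P)$ within a factor $1\pm\eta$.
\item[Efficiency:] It runs in time $\poly(b,1/\eta)\cdot\exp\big(O(\min\{k,d\}\sqrt{(\ln N)/d})\big)$.
\end{description}
\end{theorem}

Within distance $\sigma$ of a point $p$, hyperbolic volume agrees with Lebesgue measure in the chart at $p$ up to a factor $e^{n\sigma^2/2}$. So it suffices to cover most of $P$ by a few small balls.

\begin{lemma}[From Nets to Samplers]\label{lem:net}
Suppose we are given a finite set $\net$ such that at least a $1-\eta$ fraction of the volume of $P$ lies within distance $\sigma$ of $\net$, where $\eta\le1/2$. Then we can $2\eta$-sample, and estimate $\vol(P)$ within a factor $1\pm2\eta$ with probability $3/4$, in time polynomial in the input size, $e^{n\sigma^2}$ and $1/\eta$.
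\end{lemma}
\begin{proof}
Let $Z_p$ be the Lebesgue volume of $P$ in the chart at $p$, and put
\[
Z=\sum_{p\in\net}Z_p,\qquad \omega(x)=\sum_{p\in\net}(\cosh\dist(p,x))^{-n},\qquad \omega_0=e^{-n\sigma^2/2}.
\]
Choose $p$ with probability $Z_p/Z$, and draw $x$ from Lebesgue measure on $P$ in that chart. The density of $x$ with respect to $\vol$ is $\omega/Z$. Accept $x$ with probability $\min\{1,\omega_0/\omega(x)\}$.

An accepted point has density proportional to $\min\{\omega,\omega_0\}$. Since $\cosh\sigma\le e^{\sigma^2/2}$, this function takes its largest possible value $\omega_0$ on a $1-\eta$ fraction of $P$. Hence the accepted point is $\eta$-close to uniform. The acceptance probability is between $1-\eta$ and $1$ times $\omega_0\vol(P)/Z$. It is at least $\omega_0/(2|\net|)$, because $Z_p\le\vol(P)$. Repeated trials therefore give both a sample and a volume estimate.

To implement a trial, use Theorem~\ref{thm:dfk} with error parameter a sufficiently high fixed power of $\eta\omega_0/|\net|$.
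\end{proof}

\subsection{Random Points are Balanced}
The next inequality has no dependence on the shape or diameter of the simplex.

\begin{lemma}[Balance]\label{lem:balance}
Let $x$ be uniform, with respect to $\vol$, in a simplex with vertices $v_1,\dots,v_n$. Let $g=\sum_{i=1}^nu_i(x)$. Then
\[
\E\exp\big(\|g\|^2/(4n)\big)\le e .
\]
\end{lemma}
\begin{proof}
Let $\ell_1,\dots,\ell_n$ be the linear forms dual to the basis $V_1,\dots,V_n$. They are nonnegative on the simplex, and its facets are given by $\ell_j=0$. Put $\beta_i=\ell_i(X)[X,V_i]\ge0$. From $X=\sum_i\ell_i(X)V_i$ and \eqref{eq:u} we get
\begin{equation}\label{eq:beta}
\sum_i\beta_i=1,\qquad\sum_i\beta_iu_i=0 .
\end{equation}

The vector field $\beta_iu_i$ has no flux through the boundary. It vanishes on the facet $\ell_i=0$. It is tangent to every other facet, since $\ell_j(u_i)=-\ell_j(X)$ for $j\ne i$. By \eqref{eq:u},
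\[
\partial_{u_i}\beta_i=1-\beta_i-\beta_i\|u_i\|^2,\qquad \operatorname{div}u_i=\|u_i\|^2-d ,
\]
and so $\operatorname{div}(\beta_iu_i)=1-n\beta_i$. For any smooth $F_i$, the divergence theorem now gives
\[
\E[(1-n\beta_i)F_i]=-\E[\beta_i\,\partial_{u_i}F_i].
\]

Let $Y=\|g\|^2/(4n)$, take $F_i=\ip{u_i}{g}e^Y$, and sum over $i$. By \eqref{eq:beta}, the left side becomes $\E[\|g\|^2e^Y]$. For the right side, note that $\nabla_\xi g=-H\xi$, where $H=\sum_j(I-u_ju_j^\top)$ satisfies $0\preceq H\preceq nI$. Using $\|g\|\le n$,
\[
-\partial_{u_i}F_i=e^Y\Big((1-\|u_i\|^2)\ip{u_i}{g}+\ip{u_i}{Hu_i}+\frac{\ip{u_i}{g}\ip{g}{Hu_i}}{2n}\Big)\le e^Y\Big(2n+\frac{\|g\|^2}{2}\Big).
\]
Since the $\beta_i$ are nonnegative and sum to one, we obtain $\E[\|g\|^2e^Y]\le4n\,\E e^Y$. That is, $\E[(Y-1)e^Y]\le0$. Finally $(2-Y)e^Y\le e$ for all real $Y$, so $\E e^Y\le e+\E[(Y-1)e^Y]\le e$.
\end{proof}

Set $\eps=2\sqrt{\ln(e/\eta)/n}$. Call $x\in P$ {\em balanced} if there is a set $T$ of $k$ indices such that
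\begin{equation}\label{eq:balanced}
\Big\|\sum_{i\notin T}u_i(x)\Big\|\le n\eps .
\end{equation}
The polytope $P$ has a triangulation that uses only the given points, and each simplex omits exactly $k$ of them. Apply Lemma~\ref{lem:balance} and Markov's inequality in each simplex. This shows that balanced points make up at least a $1-\eta$ fraction of $\vol(P)$. The algorithm never computes the triangulation.

\subsection{Locating the Balanced Points}
We first find the balanced points to constant accuracy. Put
\[
\delta=1/100,\qquad\tau=\delta^3/512,\qquad\bar u(x)=\frac1N\sum_{i=1}^Nu_i(x).
\]

\begin{lemma}[Coarse Net]\label{lem:coarse}
In time $\poly(b)$ one can compute a set $\net_0$ such that
\begin{enumerate}
\item[(a)] every $x\in P$ is within distance $1$ of $\net_0$, and
\item[(b)] every $x$ with $\|\bar u(x)\|\le\tau$ is within distance $\delta$ of $\net_0$.
\end{enumerate}
\end{lemma}
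\begin{proof}
The function $\phi(x)=\frac1N\sum_i\ln\cosh\dist(x,v_i)$ is nonnegative, and $\phi(v_1)=O(b)$. By \eqref{eq:u}, its gradient is $-\bar u$ and its Hessian is at most $I$. A geodesic gradient step with step size one thus lowers $\phi$ by at least $\|\bar u\|^2/2$. Starting at $v_1$, in $O(b)$ steps we reach a point $p_0$ with $\|\bar u(p_0)\|\le\tau$. Let $\net_0$ consist of $p_0$ and a grid of hyperbolic spacing at most $\delta/2$ on every segment $[v_i,v_j]$.

For (a), work in the chart at $x$. The origin is a convex combination of the $u_i(x)$, so $\ip{u_i}{u_j}\le0$ for some $i,j$, possibly equal. The point $(u_i+u_j)/2$ lies on $[v_i,v_j]$ and has norm at most $1/\sqrt2$. Its distance from $x$ is at most $\operatorname{artanh}(1/\sqrt2)<0.9$.

For (b), we may assume $\dist(x,p_0)>\delta$. Follow the unit-speed geodesic from $x$ to $p_0$. Let $\xi(t)$ be its velocity, and put $a_i(t)=\ip{u_i}{\xi(t)}$. By \eqref{eq:u}, $a_i'=-(1-a_i^2)$. The average of the $a_i$ lies in $[-\tau,\tau]$ at both ends of the geodesic, so
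\[
\int_0^\delta\frac1N\sum_i\big(1-a_i(t)^2\big)\,dt\le2\tau .
\]
Also $1-a_i(t)^2\ge e^{-2t}(1-a_i(0)^2)\ge\frac12(1-a_i(0)^2)$ on $[0,\delta]$. Hence the average of $1-a_i(0)^2$ is at most $4\tau/\delta$. At least three quarters of the indices therefore satisfy
\[
1-a_i(0)^2\le16\tau/\delta=\delta^2/32 .
\]
Among these indices both signs of $a_i(0)$ occur, since otherwise $\|\bar u(x)\|\ge\frac34(1-\delta^2/32)-\frac14>\tau$. Choose such $i$ and $j$ with $a_i(0)>0>a_j(0)$. Then
\[
\|u_i(x)-\xi(0)\|^2\le2-2a_i(0)\le\delta^2/16,
\]
and likewise $\|u_j(x)+\xi(0)\|\le\delta/4$. So $(u_i+u_j)/2$ has norm at most $\delta/4$ in the chart at $x$. This puts $x$ within distance $\delta/2$ of $[v_i,v_j]$, and within $\delta$ of $\net_0$.
\end{proof}

To refine the net, we guess a few of the omitted vertices and solve the balance equation. The equation can be degenerate in only one direction, and we search that direction exhaustively.

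\begin{lemma}[Fine Net]\label{lem:fine}
Suppose that $k\le\tau n/2$ and $\eps\le\tau/2$. Let $q\ge1$ be an integer and put $\sigma=\eps+k/(n\sqrt q)$. In time $N^q\poly(b,q)$ one can compute a set $\net$ such that every balanced point is within distance $14\sigma$ of $\net$.
\end{lemma}
\begin{proof}
Let $x$ be balanced, with $T$ as in \eqref{eq:balanced}. Then $\|\bar u(x)\|\le(n\eps+k)/N\le\tau$, so $x$ is within $\delta$ of some $p\in\net_0$. By Maurey's lemma there are indices $j_1,\dots,j_q$ with
\[
\Big\|\sum_{i\in T}u_i(x)-\frac kq\sum_{l=1}^qu_{j_l}(x)\Big\|\le\frac k{\sqrt q}.
\]
(If $k=0$, any indices will do.) Define $c_i=\frac1n\big(1-\frac kq\,|\{l:j_l=i\}|\big)$. These weights may be negative, but they satisfy
\begin{equation}\label{eq:c}
\sum_ic_i=1,\qquad\sum_i\Big|c_i-\frac1N\Big|\le\frac{2k}n\le\tau,\qquad\Big\|\sum_ic_iu_i(x)\Big\|\le\sigma .
\end{equation}

From now on use the chart at $p$, with Euclidean norms. In this chart $\|x\|\le\delta$, and $v_i$ has coordinates $w_i=u_i(p)$. Define
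\[
G(y)=\sum_ic_i\,\frac{w_i-y}{1-\ip{y}{w_i}} .
\]
By \eqref{eq:u}, the tangent vector $u_i(y)$ has coordinates $(1-\|y\|^2)(w_i-y)/(1-\ip y{w_i})$. Euclidean length is at most hyperbolic length, so \eqref{eq:c} gives $\|G(x)\|\le2\sigma$.

The Jacobian of the $i$th fraction is
\[
-\frac{I}{1-\ip y{w_i}}+\frac{(w_i-y)w_i^\top}{(1-\ip y{w_i})^2}.
\]
For $\|y\|\le2\delta$, it differs from $w_iw_i^\top-I$ by at most $5\|y\|$ in operator norm. Let $M=\frac1N\sum_iw_iw_i^\top$. On that ball, \eqref{eq:c} gives
\[
\|I+DG(y)-M\|\le10\delta(1+\tau)+\tau<1/4 .
\]
The matrix $M$ is positive semidefinite with trace at most one, so its second eigenvalue is at most $1/2$. Let $\nu$ be a top unit eigenvector, and let $\Pi$ be the orthogonal projection onto $\nu^\perp$. Then $\|\Pi M\|\le1/2$. For any $h\in\R$, the map
\[
\Phi(y)=h\nu+\Pi\big(y+G(y)\big)
\]
is therefore $3/4$-Lipschitz on the ball of radius $2\delta$.

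Take $h\in\sigma\mathbb Z\cap[-1,1]$ with $|h-\ip x\nu|\le\sigma$. Then $\|\Phi(x)-x\|\le3\sigma$. Let $y_0=0$ and $y_{t+1}=\Phi(y_t)$. While $y_t$ is in the ball,
\[
\|y_{t+1}-x\|\le\tfrac34\|y_t-x\|+3\sigma .
\]
Since $12\sigma\le12\tau\le\delta$, induction gives $\|y_t-x\|\le\delta$ for all $t$, so the iterates stay in the ball. As $\sigma\ge n^{-1/2}$, after $O(\ln n)$ steps we have $\|y_t-x\|\le13\sigma$, and hence $\dist(y_t,x)\le14\sigma$.

The iteration depends only on $p$, the indices $j_1,\dots,j_q$, and $h$. Run it for all $|\net_0|\cdot N^q\cdot O(\sqrt n)$ choices, discard runs that leave the ball, and let $\net$ be the set of final iterates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
It suffices to achieve error $2\eta$. We apply Lemma~\ref{lem:net} with one of three nets.

If $\eps>\tau/2$, then $e^n\le\poly(1/\eta)$. We use $\net_0$, with radius $1$.

If $\eps\le\tau/2$ and $k\le\tau n/2$, we use Lemma~\ref{lem:fine}. Since $n\sigma^2\le8\ln(e/\eta)+2k^2/(nq)$, the running time is
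\[
\poly(b,1/\eta)\cdot\exp\Big(O\Big(q\ln N+\frac{k^2}{nq}\Big)\Big).
\]
The choice $q=1+\lfloor k/\sqrt{n\ln N}\rfloor$ gives the claim.

Finally, suppose that $k>\tau n/2$, and let $q\ge100$. For every $p\in\net_0$, put into $\net$ all averages of $q$ vertices in the chart at $p$. By Lemma~\ref{lem:coarse}(a), each $x\in P$ has norm at most $\tanh1<0.77$ in one of these charts. By Maurey's lemma, one of the averages is within Euclidean distance $1/\sqrt q$ of $x$. Both points have norm at most $0.87$, so their hyperbolic distance is at most $5/\sqrt q$. The running time is $\poly(b,1/\eta)\exp(O(q\ln N+n/q))$. Take $q=100+\lfloor\sqrt{n/\ln N}\rfloor$, and note that $\min\{k,d\}=\Omega(d)$ in this case.
\end{proof}

\begin{remark}
The last net covers all of $P$, for any $k$. The number $Z$ in Lemma~\ref{lem:net} then satisfies $e^{-25n/(2q)}\vol(P)\le Z\le|\net|\vol(P)$. For inputs of size $\poly(d)$ and any fixed $\kappa>0$, a constant $q$ thus gives an $O(e^{\kappa d})$-approximation of the volume in polynomial time. So the factor $\exp(d^{1-\eps})$ in Remark~\ref{rem:factor} cannot be raised to $\exp(\Omega(d))$ on such inputs, unless $NP=RP$.
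\end{remark}

\begin{remark}
A logarithmic gap remains. Under ETH, polynomial time ends somewhere between $k=\sqrt{d\ln d}$ and $k=\sqrt d\,(\ln d)^{1+o(1)}$, and we do not determine where.
\end{remark}

\section{Related Work}\label{sec:related}
The closest earlier separation is Talwar's~\cite{Talwar}. His domain is a ball and the instance is encoded in the function. Here the function is fixed and the instance is a list of points. Later lower bounds for non-log-concave sampling, such as~\cite{HB,HZ}, count oracle queries to a function with hidden wells, and do not apply to explicit inputs.

Computing the Euclidean volume of a polytope exactly is \#P-hard~\cite{DF}, while approximating it takes randomized polynomial time~\cite{DFK,KLS}. Goyal and Shetty~\cite{GS} extended sampling from convex sets to manifolds of non-negative curvature. Negative curvature is known to increase the oracle complexity of geodesically convex optimization~\cite{HM,CB,Cris,Wu}, by amounts polynomial in the radius and inverse accuracy. Extremal bounds on hyperbolic volume are known for simplices~\cite{HaMu} and for convex hulls~\cite{BE}. We know of no published NP-hardness result for approximating the volume of a hyperbolic polytope, and of no published subexponential approximation scheme.

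Several of our tools are borrowed. The hardness of maximizing a Euclidean norm over a parallelotope is due to Bodlaender et al.~\cite{BGKL}. A parallelotope has exponentially many vertices; in our construction one appears as the typical slice of a polytope with few vertices. The equation $\sum_iu_i=0$, and the observation that its linearization is the identity minus a matrix of trace at most one, come from the theory of the conformal barycenter~\cite{DE,BCG}. Lemma~\ref{lem:net} adapts the union estimator of Karp, Luby and Madras~\cite{KLM}. Enumeration based on Maurey's lemma is a familiar algorithmic device~\cite{Barman}. Combining a grid over a few unstable directions with a tractable sampler is also the approach of~\cite{KLR} to approximately low-rank Ising models.

\appendix
\section{Deferred Proofs}\label{app:dirichlet}
Inequality \eqref{eq:dir} follows from the known sub-Gaussianity of Dirichlet distributions~\cite{MA}. We include a proof.

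\begin{lemma}\label{lem:dirichlet}
Let $(t_0,\dots,t_r)$ be Dirichlet with positive integer parameters summing to $n$, and let $t=(t_1,\dots,t_r)$. Then $\E\exp(\frac n4\|t-\E t\|^2)\le2^{r/2}$.
\end{lemma}
\begin{proof}
The Dirichlet vector is the limit of the color proportions in a P\'olya urn that starts with $n$ balls. For $y\in\R^r$, the inner product of $(0,y)$ with the proportions is a bounded martingale. Given the past, its $j$th increment lies in an interval of length $2\|y\|/(n+j)$. By Hoeffding's lemma,
\[
\E e^{\ip y{t-\E t}}\le\exp\Big(\sum_{j\ge1}\frac{\|y\|^2}{2(n+j)^2}\Big)\le e^{\|y\|^2/(2n)} .
\]
Put $y=\sqrt{n/2}\,\zeta$ and average over a standard Gaussian $\zeta\in\R^r$. The left side becomes the desired expectation. The right side becomes $\E e^{\|\zeta\|^2/4}=2^{r/2}$.
\end{proof}

\section{A Unique Local Minimizer}\label{app:unique}
We complete the proof of Theorem~\ref{thm:hard} by choosing a new origin. Fix $j^\star\in J_1$, and let $v^\star=(Ae_1,e_{j^\star}/n)$, a vertex of $P$. Let $\nu\in\R^r$ be the unit vector orthogonal to $Ae_2,\dots,Ae_r$ with $h:=\ip\nu{Ae_1}>0$. Then $h$ is at least the smallest singular value of $A$, so for large $r$,
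\[
h\ge\frac{\rho}{2\sqrt{1+2\Delta}}\ge256\rho^2 .
\]
Let $y=\frac14(\nu,e_{j^\star})$ and $p=-y$. In the chart at $p$, the function $f$ is $-\ln\cosh\dist(p,\cdot)$. Up to a constant, its negative is given in the original coordinates by
\[
F(x)=\ln(1+\ip yx)-\tfrac12\ln(1-\|x\|^2).
\]

Let $v\ne v^\star$ be a vertex. Then $\ip y{v^\star-v}\ge0$, and the derivative of $F$ at $v$ in the direction $v^\star-v$ is
\[
\frac{\ip y{v^\star-v}}{1+\ip yv}+\frac{\ip v{v^\star-v}}{1-\|v\|^2}\ \ge\ \tfrac12\ip y{v^\star-v}-2\,|\ip v{v^\star-v}| .
\]
If $v=(Ae_1,e_j/n)$ with $j\in J_1$, the right side equals $\frac1{8n}-\frac2{n^2}>0$. For every other vertex it is at least $h/8-16\rho^2\ge16\rho^2$, since all vertices have norm at most $2\rho$.

Thus, in the chart at $p$, no vertex other than $v^\star$ is a local minimizer of $f$. Since $f$ is strictly concave in that chart, all its local minimizers on $P$ are vertices. Hence $v^\star$ is the only one.

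The margins above are $\Omega(1/n)$, so they persist when $p$ moves by $n^{-2}$. We may therefore take $p$ to have a rational lift, by writing $p=2p'/(1+\|p'\|^2)$ and rounding $p'$. The Lorentz reflection that exchanges this lift with $(1,0)$ is then the required rational isometry. Finally, every point of $P$ is within distance $\operatorname{artanh}\|p\|+\operatorname{artanh}(2\rho)<1$ of $p$.
\end{document}
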